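# Minimax-Optimal Reviewer Splitting for Similarity Matrices of Every Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A conference that reviews in two stages must set some reviewers aside before it knows which papers will need them. Jecmen, Zhang, Liu, Fang, Conitzer and Shah proposed choosing these reviewers uniformly at random. For $n$ papers, unit loads and a similarity matrix of constant rank $k\ge2$, they bounded the resulting loss in mean similarity by $n^{-1/k+o(1)}$. We determine the order of this loss for every rank. First, when a fraction $\beta$ of the papers enters the second stage, the worst-case expected loss is $\Theta\big(\beta(\beta n)^{-\min\{1/2,\,2/k\}}\big)$, with constants independent of $n$, $k$ and $\beta$. For fixed $\beta$, it therefore vanishes exactly when $k=o(\log n)$. Second, we extend the upper bound to general reviewer and paper loads. Third, when $\beta$ is bounded away from $1$, we prove that no splitting rule improves on the unit-load rate by more than a constant factor, whatever its running time. Fourth, we attain the same rate for non-uniformly chosen second-stage papers, using a weighted random split.

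## 1 Introduction

Conferences usually assign reviewers by maximizing a sum of reviewer-paper similarity scores. In two-phase reviewing, and in controlled experiments on the review process, the reviewer pool is first divided between two stages. Jecmen et al. [1] formulated the problem of choosing this division and found that a uniformly random split loses little on real data. Their low-rank theorem [1, Theorem 3] offers an explanation: the loss tends to zero when the similarity matrix has constant rank. Two questions motivate our work.

**Motivation 1: The range of the guarantee.** That theorem treats the rank and the second-stage fraction as constants, and gives each reviewer a single paper. In practice the number of subject areas grows with the conference, the second stage may be small, and reviewers handle several papers. Even for a constant rank $k\ge4$, the exponents in the upper and lower bounds of [1] differ by a factor of two.

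**Motivation 2: The value of optimizing the split.** Program chairs could use the similarities to choose the split. The lower bounds of [1] do not say whether this would help, because on their low-rank instances a well-chosen split loses nothing.

**Problem outline.** We compare a split with an oracle that sees the second-stage papers before assigning anyone. We study the expected gap in mean similarity, in the worst case over matrices with entries in $[0,1]$ and rank at most $k$. Throughout,
$$\gamma=\min\{1/2,\;2/k\}.$$

**Contributions.** First, we prove that with unit loads random split loses at most $C\beta(\beta n)^{-\gamma}$, where $C$ is universal (Section 4). The rank and $\beta$ may depend on $n$ in any way.

Second, we cover general loads and spare capacity. With reviewer load $L$ and equal paper loads in the two stages, the bound becomes $C\beta(L/\beta n)^{\gamma}$ (Section 4). For bounded paper loads, this is tight jointly in $n$, $k$, $\beta$ and $L$ (Section 5).

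Third, for $\beta$ bounded away from $1$, we construct unit-load instances on which *every* split loses at least $c\beta(\beta n)^{-\gamma}$. Random split is thus minimax optimal up to a constant factor (Section 5).

Fourth, we address a question from the conclusion of [1] by giving a weighted random split for non-uniformly chosen second-stage papers (Section 6).

## 2 Related Work

The closest work is [1]. For unit loads and constant $k$ and $\beta$, it proves high-probability upper bounds of $\widetilde O(n^{-1/2})$ for $k=1$ and $n^{-1/k+o(1)}$ for $k\ge2$. For random split with $\beta=1$, it proves lower bounds of order $n^{-1/2}$ and $n^{-2/k}/k$. Our hard instances build on its idea of placing reviewers and papers at well-separated points.

The exponent $\gamma$ is familiar from statistical optimal transport. In a fixed dimension $k$, the empirical quadratic transport cost converges at rate $n^{-\gamma}$, with an extra logarithm in the bound at $k=4$. This was shown by Chizat et al. [2] and extended in [3, 4]. Chen et al. [5] obtain rates of this type for online matching with inner-product utilities. For constant $k$ and $\beta$ and unit loads, these works already point to our exponent. They do not provide uniformity over all bounded rank-$k$ matrices, the dependence on $\beta$ and the loads, or a lower bound against every split. They also do not face the constraint that a paper's reviewers must be distinct.

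We borrow several tools. Multiscale bounds on transport costs are standard [6, 7, 8], and Lei [9] and Fournier [10] obtain dimension-free constants for measures on the Euclidean unit ball. The factorization used in [1] only places the vectors in a ball of radius $k^{1/4}$, which would cost a factor $\sqrt k$. We avoid this factor with Milman's ellipsoid theorem [11]. Representing a matched pair by the sum of its two vectors is Minty's device [12]. Eckstein and Nutz [13] combine it with quantization to study regularized transport, and our Lemma 5 adapts their approach and the block approximation of [14]. In rank four the multiscale bound loses a logarithm. There we use flows [15], as in the PDE approach to random matching [16], together with a maximal-function estimate in the style of Hedberg [17].

## 3 Problem Formulation

We use the model of [1]. There is a set $\mathcal P$ of $n$ papers, a set $\mathcal R$ of $m$ reviewers, and a similarity matrix $S\in[0,1]^{m\times n}$. Each paper needs $\ell_1$ distinct reviewers in stage one. A uniformly random set $\mathcal P_2$ of $s=\beta n$ papers enters stage two, where each needs $\ell_2$ distinct reviewers. A reviewer writes at most $L$ reviews, and we assume $L\le s$. The total number of reviews and the share of them in stage two are
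$$T=\ell_1n+\ell_2s,\qquad q=\ell_2s/T.$$
We assume $Lm\ge T$.

The *oracle* observes $\mathcal P_2$ and then chooses assignments $A,B\in\{0,1\}^{m\times n}$ for the two stages, such that each row of $A+B$ sums to at most $L$. Let $Q^*(\mathcal P_2)$ be its largest total similarity, divided by $T$.

A *split* is a set $\mathcal R_2\subseteq\mathcal R$ chosen without observing $\mathcal P_2$. Stage two uses only $\mathcal R_2$, and stage one uses only $\mathcal R_1=\mathcal R\setminus\mathcal R_2$. Let $Q(\mathcal R_2,\mathcal P_2)$ be the largest total similarity under this restriction, divided by $T$. The *suboptimality* is
$$\Delta=Q^*(\mathcal P_2)-Q(\mathcal R_2,\mathcal P_2)\ge0.$$

*Random split* draws $\mathcal R_2$ uniformly among the sets of size $qm$, which we assume is an integer. When $\ell_1=\ell_2$, we have $q=\beta/(1+\beta)$ as in [1]. The *unit setting* is the case $L=\ell_1=\ell_2=1$ and $m=n+s$, in which the low-rank theorem of [1] is stated.

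The letters $c$ and $C$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

## 4 Upper Bound for Random Split

### 4.1 Theoretical Bounds

Our first theorem holds for every problem size and every rank.

**Theorem 1.** *If $S$ has rank at most $k$, then random split satisfies*
$$\mathbb E[\Delta]\le C\max\{\beta,q\}\left(\frac{L}{\beta n}\right)^{\gamma}.$$
*Moreover, for each $x>0$, with probability at least $1-e^{-x}$,*
$$\Delta\le\mathbb E[\Delta]+\frac3T\sqrt{x\,(qmL^2+s\ell_2^2)}.$$

*Proof sketch.* Write $S_{rp}=\langle u_r,v_p\rangle$ and represent an assigned pair by the point $u_r+v_p$. Exchanging the papers of two pairs costs at most the squared distance between their points. Milman's theorem gives a factorization in which these points are covered by $(C/\varepsilon)^k$ balls of radius $\varepsilon$. We restrict an optimal fractional assignment to each stage and repair it by exchanges. We then spread it out so that no reviewer is used twice on one paper. The factor $\max\{\beta,q\}$ appears because only a share of that order needs repair. ∎

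Appendix B.1 contains the full proof.

### 4.2 Interpretation of Results

In the unit setting, taking $x=\ln n$ gives the following bounds with probability at least $1-1/n$.

| Rank | [1, Theorem 3] | Theorem 1 |
|---|---|---|
| $k=1,2$ | $n^{-1/2+o(1)}$ | $C\sqrt{\ln n/n}$ |
| $k=3,4$ | $n^{-1/k+o(1)}$ | $C\sqrt{\ln n/n}$ |
| constant $k\ge5$ | $n^{-1/k+o(1)}$ | $Cn^{-2/k}$ |
| $k$ growing with $n$ | not covered | $Cn^{-2/k}$ |

The expected *total* loss in this setting is at most $Cs^{1-\gamma}$. It is controlled by the size of the second stage, however large the first stage is. With general loads, the rate is governed by $s/L$, the number of second-stage papers relative to the reviewer load.

## 5 Lower Bounds

### 5.1 Theoretical Bounds

We first show that knowing the similarities does not improve the worst case.

**Theorem 2.** *For each $\beta_0<1$ there are $c,s_0>0$, depending only on $\beta_0$, with the following property. In the unit setting, for all $k\ge1$, $\beta\le\beta_0$ and $\beta n\ge s_0$, there is a similarity matrix of rank at most $k$ on which every set $\mathcal R_2$ of size $\beta n$ satisfies*
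$$\mathbb E_{\mathcal P_2}[\Delta]\ge c\,\beta(\beta n)^{-\gamma}.$$

*Proof sketch.* For $k\ge5$, we arrange reviewers and papers along many short, well-separated segments. If many assigned pairs join different segments, the oracle gains by rerouting them. Otherwise, the first-stage assignment confines each second-stage reviewer to a short window of suitable papers. With constant probability that window misses $\mathcal P_2$, and the oracle gains by an exchange between the stages. For $k\le4$, a rank-one instance suffices. ∎

The full proof is in Appendix B.2. Some restriction on $\beta$ is necessary: at $\beta=1$ the set $\mathcal P_2$ is known, and the best split matches the oracle. For random split itself, the lower bound extends to all $\beta$ and to larger loads.

**Theorem 3.** *There are universal $c,s_0>0$ with the following property. Suppose $\ell_1=\ell_2=\ell$, $Lm=T$ and $\beta n/L\ge s_0$. For each $k\ge1$, there is a similarity matrix of rank at most $k$ on which random split satisfies*
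$$\mathbb E[\Delta]\ge\frac{c\,\beta}{\sqrt\ell}\left(\frac L{\beta n}\right)^\gamma.$$

*Proof sketch.* We shrink each segment to a point. Random split then sends many first-stage reviews between different points. The oracle avoids most of these while doing as well, on average, in stage two. ∎

The full proof is in Appendix B.3.

### 5.2 Interpretation of Results

In the unit setting with $\beta n\ge s_0$, Theorems 1 and 3 give
$$\sup_{\operatorname{rank}S\le k}\mathbb E[\Delta]=\Theta\big(\beta(\beta n)^{-\gamma}\big)$$
for random split, with universal constants. For fixed $\beta$, a bound on the rank therefore guarantees vanishing suboptimality if and only if $k=o(\log n)$.

By Theorem 2, when $\beta\le\beta_0$ the same rate and threshold hold for the best splitting rule, deterministic or randomized. Optimizing the split may help at a particular conference, but it cannot improve the order of a guarantee based on rank alone.

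## 6 Non-Uniform Second-Stage Papers

Consider the unit setting, but suppose that paper $p$ enters stage two with a known probability $\beta_p$. A uniform split can then fail even in rank one. For example, let $\mathcal P_2$ be deterministic, let $2s$ reviewers have similarity $1$ with its papers, and let all other similarities be $0$. On average only $2qs$ of these reviewers are saved, so $\mathbb E[\Delta]\ge\beta(1-\beta)/(1+\beta)^2$.

Instead, let $X\ge0$ maximize $\sum_{r,p}S_{rp}X_{rp}$ subject to row sums $1$ and column sums $1+\beta_p$. Set
$$q_r=\sum_p\frac{\beta_p}{1+\beta_p}X_{rp}.$$
These numbers lie in $[0,1/2]$ and sum to $s$. Dependent rounding [18] efficiently samples a set $\mathcal R_2$ of size $s$ with inclusion probabilities $q_r$ and pairwise non-positively correlated membership indicators. We call this *weighted random split*.

**Theorem 4.** *In the unit setting, let $\mathcal P_2$ be any random set of size $\beta n$ whose membership indicators are pairwise non-positively correlated. If $S$ has rank at most $k$, then weighted random split satisfies $\mathbb E[\Delta]\le C\beta(\beta n)^{-\gamma}$.*

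*Proof sketch.* The weights give each stage the right reviewers in expectation. The repair argument of Theorem 1 needs only variance bounds, and these follow from non-positive correlation. ∎

The full proof is in Appendix B.4.

## 7 Conclusion

We determined the worst-case order of the loss from random split at every rank. With unit loads and $\beta$ bounded away from $1$, no other rule has a better worst-case order.

Three limitations remain. Our constants are not explicit, so the bounds describe scaling and do not certify a numerical loss for a given conference. Theorems 1 and 3 differ by the square root of the paper load. Theorems 2 and 4 are proved only in the unit setting.

# Appendices

## A Preliminary Results

### A.1 Geometry and transport

Milman's theorem [11] provides a universal $C_1\ge1$ with the following property. Every origin-symmetric convex body in $\mathbb R^k$ has an invertible linear image $K$ such that $K$ and its polar $K^\circ$ are each covered by at most $C_1^k$ Euclidean unit balls.

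Put $C_0=5C_1^2$. Call a finite subset of $\mathbb R^k$ *$k$-small* if, for all $\varepsilon\in(0,1]$, it is covered by at most $(C_0/\varepsilon)^k$ balls of radius $\varepsilon$. A ball of radius $2$ is covered by $(5/\varepsilon)^k$ such balls, so its finite subsets are $k$-small. Let $d(z,z')=\min\{|z-z'|,1\}$.

**Lemma 1.** *If $S\in[0,1]^{m\times n}$ has rank at most $k$, there is a $k$-small family of points $z_{rp}$ such that, for all $r,r',p,p'$,*
$$S_{rp}+S_{r'p'}-S_{rp'}-S_{r'p}\le2\,d(z_{rp},z_{r'p'})^2.\tag{1}$$

*Proof.* We may assume the rank is exactly $k\ge1$. Write $S_{rp}=\langle u_r,v_p\rangle$ in $\mathbb R^k$ and let $K=\operatorname{conv}\{\pm u_r\}$. Then each $v_p$ lies in $K^\circ$. Apply Milman's linear map to the $u_r$ and its inverse transpose to the $v_p$, which leaves $S$ unchanged. The points $z_{rp}=u_r+v_p$ are now covered by $C_1^{2k}$ balls of radius $2$, so they form a $k$-small set.

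The left side of (1) is at most $2$. It also equals $\langle u_r-u_{r'},v_p-v_{p'}\rangle$, which is at most $\frac14|z_{rp}-z_{r'p'}|^2$. ∎

We need to compare measures whose total masses $|\mu|$ and $|\nu|$ may differ. Adjoin a point $*$ at $d$-distance $1$ from every other point, and pad the lighter measure at $*$. Let $W(\mu,\nu)$ be the minimum of $\int d^2$ over couplings of the resulting measures.

Further equal padding does not change this minimum, since a trip to $*$ and a trip from $*$ can be replaced by one direct trip. The usual properties of transport costs therefore apply: $\sqrt W$ satisfies the triangle inequality, $W(t\mu,t\nu)=tW(\mu,\nu)$, and
$$W(\mu+\mu',\nu+\nu')\le W(\mu,\nu)+W(\mu',\nu').$$

**Lemma 2.** *A $k$-small set has nested partitions $\mathcal C_0,\dots,\mathcal C_J$ such that all measures $\mu,\nu$ on it satisfy*
$$W(\mu,\nu)\le256\sum_j4^{-j}\sum_{E\in\mathcal C_j}|\mu(E)-\nu(E)|.\tag{2}$$
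*If $k\ge5$, then also, for every $N>0$,*
$$\sum_j4^{-j}\min\Big\{1,\sqrt{|\mathcal C_j|/N}\Big\}\le CN^{-2/k}.\tag{3}$$

*Proof.* Choose $J$ so that a ball of radius $2^{-J}$ contains at most one point of the set. Let $\mathcal C_J$ consist of singletons, each its own representative. Given $\mathcal C_{j+1}$, assign each representative to a ball containing it in a smallest cover of radius $2^{-j}$. Merge the cells assigned to the same ball, and keep one of their representatives. Then $|\mathcal C_j|\le(C_02^j)^k$. By induction, each cell of $\mathcal C_j$ lies within distance $4\cdot2^{-j}$ of its representative.

Match as much mass as possible inside cells, from level $J$ down to level $0$. After level $j$, the unmatched mass of the two measures totals $D_j=\sum_{E\in\mathcal C_j}|\mu(E)-\nu(E)|$. Level $J$ is free, level $j<J$ costs at most $64\cdot4^{-j}D_{j+1}$, and the remainder costs at most $D_0$. This proves (2).

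For (3), put $x_j=C_02^jN^{-1/k}$. Since $k/2-2\ge1/2$, the sum is at most
$$C_0^2N^{-2/k}\sum_j\min\{x_j^{-2},x_j^{1/2}\}\le5C_0^2N^{-2/k}.\qquad∎$$

Say that a random measure $\hat\zeta$ with mean $\zeta$ has *dispersion at most $\delta$* if $\operatorname{Var}\hat\zeta(E)\le\delta\,\zeta(E)$ for every set $E$.

**Lemma 3.** *If $\hat\zeta$ is a random measure on a $k$-small set, with mean $\zeta$ and dispersion at most $\delta>0$, then*
$$\mathbb E\,W(\hat\zeta,\zeta)\le C\delta^\gamma|\zeta|^{1-\gamma}.$$

*Proof for $k\ge5$.* Assume $|\zeta|>0$ and let $N=|\zeta|/\delta$. By Cauchy–Schwarz,
$$\mathbb E\sum_{E\in\mathcal C_j}|\hat\zeta(E)-\zeta(E)|\le\min\Big\{2|\zeta|,\sqrt{\delta|\zeta||\mathcal C_j|}\Big\}\le2|\zeta|\min\Big\{1,\sqrt{|\mathcal C_j|/N}\Big\}.$$
Now apply (2) and (3). ∎

The case $k\le4$ is proved in Appendix B.5.

### A.2 Fractional assignments

Fix $S$ of rank at most $k$. A *plan* is a nonnegative $m\times n$ matrix $Y$, viewed as a measure on reviewer-paper pairs. Write $a(Y)$ and $b(Y)$ for its vectors of row and column sums, and $\operatorname{val}(Y)=\sum_{r,p}S_{rp}Y_{rp}$. Inside $W$, a plan stands for the measure placing mass $Y_{rp}$ at $z_{rp}$. Any coupling of such measures lifts to the underlying pairs. Define
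$$U(a,b)=\max\{\operatorname{val}(Y):a(Y)\le a,\ b(Y)\le b\}.$$
Since $S\ge0$, some maximizer has mass $\min\{\sum_ra_r,\sum_pb_p\}$.

We also use the integrality of bipartite flows. A plan with entries in $[0,1]$ that obeys integer bounds on its row and column sums is a convex combination of $0/1$ plans obeying the same bounds.

**Lemma 4.** *Let $Y,Y'$ be random plans, possibly dependent, each with mean $\bar Y$ and dispersion at most $\delta$. Then*
$$\mathbb E\,U(a(Y),b(Y'))\ge2\operatorname{val}(\bar Y)-U(a(\bar Y),b(\bar Y))-C\delta^\gamma|\bar Y|^{1-\gamma}.$$

*Proof.* Take a coupling attaining $W(Y,Y')$. Whenever it couples mass at $(r,p)$ with mass at $(r',p')$, put that mass on $(r,p')$ in one new plan and on $(r',p)$ in another. Discard mass coupled with $*$. By (1) and $S\le1$,
$$U(a(Y),b(Y'))+U(a(Y'),b(Y))\ge\operatorname{val}(Y)+\operatorname{val}(Y')-2W(Y,Y').$$
Averaging optimal plans shows that $\mathbb E\,U(a(Y'),b(Y))\le U(a(\bar Y),b(\bar Y))$. Finally, $W(Y,Y')\le2W(Y,\bar Y)+2W(Y',\bar Y)$, and Lemma 3 bounds the expectation of both terms. ∎

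**Lemma 5.** *For each plan $Y\ne0$ and integer $N\ge1$, there is a plan $\widetilde Y$ with the same row and column sums such that*
$$\widetilde Y_{rp}\le N\,a_r(Y)\,b_p(Y)/|Y|,\qquad\operatorname{val}(\widetilde Y)\ge\operatorname{val}(Y)-C|Y|N^{-\gamma}.$$

*Proof.* Draw $N$ independent pairs from $Y/|Y|$ and give each mass $|Y|/N$. This random plan has mean $Y$ and dispersion at most $|Y|/N$. By Lemma 3, some realization, with points $z_1,\dots,z_N$, has $W$-cost at most $C|Y|N^{-\gamma}$ from $Y$. The optimal coupling gives a decomposition $Y=\sum_iY^i$ with $|Y^i|=|Y|/N$ and
$$\sum_{i,r,p}Y^i_{rp}\,d(z_{rp},z_i)^2\le C|Y|N^{-\gamma}.$$

Replace each $Y^i$ by $a(Y^i)b(Y^i)^\top/|Y^i|$, and let $\widetilde Y$ be the sum. This preserves row and column sums. The entry bound follows from $\sum_ia_r(Y^i)b_p(Y^i)\le a_r(Y)b_p(Y)$. By (1), the $i$th replacement loses
$$\frac1{2|Y^i|}\sum_{r,p,r',p'}Y^i_{rp}Y^i_{r'p'}(S_{rp}+S_{r'p'}-S_{rp'}-S_{r'p})\le4\sum_{r,p}Y^i_{rp}\,d(z_{rp},z_i)^2.$$
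Summing over $i$ completes the proof. ∎

### A.3 Clustered instances

A hypergeometric variable $H$ is distributed as a sum of independent Bernoulli variables [19]. By the Berry–Esseen theorem, once its standard deviation $\sigma$ exceeds a universal constant,
$$\mathbb P(H\ge\mathbb EH+\sigma)\ge\tfrac1{10},\qquad\mathbb P(H\le\mathbb EH-\sigma)\ge\tfrac1{10}.\tag{4}$$
In particular, $\mathbb E|H-y|\ge\sigma/10$ for every real $y$.

Suppose that either $k\ge5$ and $N\ge2$, or $k=1$ and $N=2$. Put $\rho=N^{-1/k}/8$. Choose points $w_1,\dots,w_N\in\mathbb R^k$ at mutual distances at least $\rho$ in the ball of radius $1/8$ about $\frac34e_1$. These exist by comparing volumes, because the $\rho$-balls around a maximal $\rho$-separated set cover that ball. Any two vectors within distance $1/4$ of $\frac34e_1$ have inner product in $[0,1]$.

Number the points so that all cells from Lemma 2 are intervals of indices, which is possible because the partitions are nested. For $x,y\in\mathbb R_{\ge0}^N$ with equal sums, let $\Gamma(x,y)$ be the least cost of transporting $x$ to $y$ with costs $|w_g-w_{g'}|^2$. Write $x(I)=\sum_{g\in I}x_g$.

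**Lemma 6.** *If random $x,y$ with equal sums satisfy $\mathbb E|x(I)-y(I)|\le\kappa\sqrt{|I|}$ for all intervals $I$, then $\mathbb E\,\Gamma(x,y)\le C\kappa N\rho^2$.*

*Proof.* For $k=1$ and $N=2$ this is immediate. Otherwise, note that $\Gamma=W$, since all distances are below $1$. Also,
$$\sum_{I\in\mathcal C_j}\sqrt{|I|}\le N\min\Big\{1,\sqrt{|\mathcal C_j|/N}\Big\}.$$
Apply (2) and (3). ∎

When $n/N$ and $m/N$ are at least $20$, we form $N$ *groups* as follows. Group $g$ has $n_g\in\{\lfloor n/N\rfloor,\lceil n/N\rceil\}$ papers and $m_g$ reviewers, where
$$m_1+\dots+m_g=\big\lfloor\tfrac mn(n_1+\dots+n_g)\big\rfloor.$$
Then $n_g$ and $m_g$ lie between $3/4$ and $5/4$ times their respective averages, and every interval $I$ satisfies
$$\big|m(I)-\tfrac mn\,n(I)\big|\le1.\tag{5}$$
An assigned reviewer-paper pair is *internal* if both belong to the same group, and *crossing* otherwise.

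## B Proofs

### B.1 Proof of Theorem 1

Let $\varepsilon=(L/s)^\gamma$ and $N=\lfloor s/L\rfloor$, so that $N^{-\gamma}\le2\varepsilon$. All uses of Lemma 5 below take this $N$. Let $\bar\ell=T/n$, so that $(1-q)\bar\ell=\ell_1$ and $q\bar\ell=\beta\ell_2$.

Let $\xi_r$ and $\chi_p$ indicate $r\in\mathcal R_2$ and $p\in\mathcal P_2$. Within each family the covariances are non-positive. The variance of a linear combination with coefficients of one sign is thus at most the sum of the variances of its terms.

**The benchmark.** Let $X$ have the largest value among plans with row sums at most $L$, column sums $\bar\ell$ and entries at most $1+\beta$. The mean of the oracle's $A+B$ is such a plan, so
$$T\,\mathbb E[Q^*]\le\operatorname{val}(X).\tag{6}$$
Let $V=U(L\mathbf1,\bar\ell\mathbf1)$. Applying Lemma 5 to a maximizer of mass $T$ gives entries at most $NL/n\le\beta$. Hence $\operatorname{val}(X)\ge V-CT\varepsilon$.

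Since $U(a(tX),b(tX))\le tV$, Lemma 4 now has the following consequence. If $Y,Y'$ have mean $tX$ and dispersion at most $tTL/s$, then
$$\mathbb E\,U(a(Y),b(Y'))\ge t\operatorname{val}(X)-CtT\varepsilon.\tag{7}$$

**Stage two.** Set $Y_{rp}=\xi_rX_{rp}$ and $Y'_{rp}=(q/\beta)\chi_pX_{rp}$. Both have mean $qX$. For each set $E$ of pairs,
$$\operatorname{Var}Y(E)\le L\,qX(E),\qquad\operatorname{Var}Y'(E)\le(q/\beta)^2\beta\bar\ell\,X(E)=\ell_2\,qX(E).$$
As $qTL/s=\ell_2L$, inequality (7) applies with $t=q$. It gives
$$\mathbb E\,U(L\mathbf1_{\mathcal R_2},\ell_2\mathbf1_{\mathcal P_2})\ge q\operatorname{val}(X)-CqT\varepsilon.$$
Because $Lqm\ge\ell_2s$, some maximizer meets all the paper loads. Lemma 5 reduces its entries to at most $NL/s\le1$, at a loss of at most $CqT\varepsilon$. By integrality, the expected total similarity in stage two is at least
$$q\operatorname{val}(X)-CqT\varepsilon.\tag{8}$$

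**Stage one.** Let $\theta=\min\{1,3\max\{\beta,q\}\}$ and $t=\theta(1-q)$. Then $tT=\theta\ell_1n\ge s$. We retain the plan
$$Y^0_{rp}=(1-\theta)(1-\xi_r)X_{rp}$$
and fill the remaining demand using
$$Y_{rp}=\theta(1-\xi_r)X_{rp},\qquad Y'_{rp}=\big(\theta-q+(1-\theta)\xi_r\big)X_{rp}.$$
The plan $Y^0+Y'=(1-q)X$ has column sums $\ell_1$.

Both $Y$ and $Y'$ have mean $tX$. Their variances on a set $E$ are at most $q(1-q)LX(E)\le L\,tX(E)$, so their dispersion is at most $L\le tTL/s$. Let $Z$ attain $U(\theta L\mathbf1_{\mathcal R_1},b(Y'))$, with mass $\min\{\theta L|\mathcal R_1|,|Y'|\}$, and let $\widetilde Z$ be given by Lemma 5. Since $\mathbb E|Z|\le tT$, inequality (7) yields
$$\mathbb E\operatorname{val}(Y^0+\widetilde Z)\ge(1-q)\operatorname{val}(X)-CtT\varepsilon.\tag{9}$$

The plan $Y^0+\widetilde Z$ uses only $\mathcal R_1$, has row sums at most $L$, and has column sums at most $\ell_1$. We check that its entries are at most $1$, using $\theta L|\mathcal R_1|\ge tT$.

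- If $\theta=1$, then $Y^0=0$ and $|Z|=\ell_1n$. Hence $\widetilde Z_{rp}\le NL/n\le1$.
- If $\theta<1$, then $|Y'|\ge(\theta-q)T\ge tT/2$. Hence $\widetilde Z_{rp}\le2N\theta L\ell_1/(tT)\le2\beta$. The entries of the sum are at most $(1-\theta)(1+\beta)+2\beta\le1$.

The unmet demand is $|Y'|-|Z|\le(|Y'|-tT)_+$. Its expectation is at most $\sqrt{LtT}\le tT\varepsilon$. By integrality, $Y^0+\widetilde Z$ is a convex combination of partial assignments.

Any partial assignment can be completed at a loss of at most $1$ per missing review. To see this, let $p$ be short of a review. Since $|\mathcal R_1|\ge\ell_1n/L\ge\ell_1$, some $r'\in\mathcal R_1$ is not assigned to $p$. If $r'$ has spare capacity, assign $r'$ to $p$. Otherwise, take $r\in\mathcal R_1$ with spare capacity. Reviewer $r'$ has more papers than $r$, so $r'$ has a paper that $r$ lacks. Move that paper to $r$, and assign $r'$ to $p$.

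The right side of (9), with a larger $C$, is therefore a lower bound on the expected total similarity in stage one.

**Total.** Combining this with (6) and (8) gives $\mathbb E[\Delta]\le C(q+\theta)\varepsilon$, which is the first claim.

For the second claim, exchanging two reviewers between the stages changes $T\Delta$ by at most $2L$, since each can take over the other's papers. Replacing one paper of $\mathcal P_2$ changes each of $TQ^*$ and $TQ$ by at most $\ell_2$, since the new paper can inherit the old one's second-stage reviewers.

Reveal the members of $\mathcal R_2$ and then those of $\mathcal P_2$ one at a time, in random order. The completions of two possible next choices can be coupled by a transposition, so that the final sets differ by at most one replacement. The Doob martingale of $T\Delta$ thus has $qm$ increments bounded by $2L$ and $s$ increments bounded by $2\ell_2$. Azuma's inequality finishes the proof. ∎

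### B.2 Proof of Theorem 2

In this proof $c$ may depend on $\beta_0$, while $C$ remains universal. Since $T\le2n$, it suffices to show that $\mathbb E[T\Delta]\ge cs^{1-\gamma}$. In each instance below, fix any $\mathcal R_2$ and use optimal assignments in both stages. Choose the first-stage assignment once, so that it does not depend on $\mathcal P_2$.

**Case $k\le4$.** Let $n'=\lfloor n/2\rfloor$, and let $H$ count the members of $\mathcal P_2$ among the first $n'$ papers. For large $s$, its variance satisfies $(1-\beta_0)s/5\le\sigma^2\le s/4$. Put $h=\lfloor\sigma/5\rfloor$.

Take $S_{rp}=u_rv_p$. The first $n'$ papers have $v_p=1$, the next $2h$ have $v_p=1/2$, and the others have $v_p=0$. There are $n'+\lfloor\beta n'\rfloor$ *experts* with $u_r=1$, and all other reviewers have $u_r=0$.

Suppose stage one has at least $n'+h$ experts. At least $h$ of them review papers with $v_p\le1/2$, and stage two has at most $\beta n'$ experts. When $H\ge\beta n'+\sigma$, at least $h$ second-stage papers with $v_p=1$ have non-experts. Exchanging $h$ such pairs of reviewers gains at least $h/2$.

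Suppose instead that stage one has fewer than $n'+h$ experts. At least $h$ first-stage papers with $v_p\ge1/2$ have non-experts, and stage two has at least $\beta n'-h$ experts. When $H\le\beta n'-\sigma$, at least $\sigma-3h\ge h$ of those experts review papers with $v_p=0$. Exchanges again gain at least $h/2$.

The oracle may make these exchanges. By (4), $\mathbb E[T\Delta]\ge h/20\ge c\sqrt s$.

**Case $k\ge5$.** Let $K\ge20$ be a constant, chosen below in terms of $\beta_0$. Assume $s\ge2K$, and use the groups of Appendix A.3 with $N=\lfloor s/K\rfloor$. Then $m_g,n_g\le5K/\beta$. Give the $i$th reviewer and the $i$th paper of group $g$ the vectors
$$w_g+\frac\rho{10}\frac i{m_g}e_1\qquad\text{and}\qquad w_g+\frac\rho{10}\frac i{n_g}e_1,$$
respectively, and let $S$ consist of the inner products.

Let $H_g$ be the number of second-stage papers in group $g$. Let $M$ be the number of crossing pairs in the two stages together.

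*Many crossing pairs are costly.* Given $\mathcal P_2$, a two-stage assignment is a bijection between the reviewers and the $n+s$ required reviews. Its total similarity is a constant minus half the sum of the squared distances between paired vectors.

Let $G$ be an integral optimal transport plan from $(m_g)$ to $(n_g+H_g)$, with cost $\Gamma$. We have $\operatorname{Var}H(I)\le5K|I|$. Together with (5), this lets us apply Lemma 6 with $\kappa=4\sqrt K$, so $\mathbb E\Gamma\le C\sqrt KN\rho^2$.

Suppose the split has $i_g$ internal pairs in group $g$. Keep $\min\{i_g,G_{gg}\}$ of them, and complete these to a bijection with group counts $G$. This has three effects.

- It removes all $M$ old crossing pairs, each of length at least $0.9\rho$.
- It adds at most $\sum_g(m_g-i_g)=M$ internal pairs, each of length at most $0.1\rho$.
- It adds crossing pairs of total squared length at most $1.21\,\Gamma$.

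The new assignment is available to the oracle. Therefore
$$\mathbb E[T\Delta]\ge\rho^2\big(0.4\,\mathbb EM-C\sqrt KN\big).\tag{10}$$

*Few crossing pairs leave profitable exchanges.* Fix a group, and list its internal first-stage pairs as $(r_1,p_1),(r_2,p_2),\dots$, with $r_1<r_2<\cdots$ in the order along the segment. Optimality forces $p_1<p_2<\cdots$, since undoing an inversion strictly increases similarity.

Let $h=\lceil1/\beta\rceil$. For a second-stage reviewer $r$ of this group, let $i$ be the number of $r_j$ below $r$. The *window* of $r$ consists of the listed papers $p_j$ with $i-2h<j\le i+2h$. It does not depend on $\mathcal P_2$ and has at most $8/\beta$ members.

Put $\beta'=\beta/(1-8/s)$. For large $s$ we have $\beta'\le\min\{2\beta,(1+\beta_0)/2\}$. The window then misses $\mathcal P_2$ with probability at least
$$(1-\beta')^{8/\beta}\ge e^{-32/(1-\beta_0)}=:\alpha.$$

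Call $r$ *misplaced* if its window misses $\mathcal P_2$, its second-stage pair $(r,p)$ is internal, and the first-stage pair of $p$ is internal. Let $Z_g$ count the misplaced reviewers in group $g$. Each crossing pair disqualifies at most one second-stage reviewer, so
$$\sum_g\mathbb EZ_g\ge\alpha s-\mathbb EM.\tag{11}$$

If $r$ is misplaced, then its paper is $p=p_j$ with $j>i+2h$ or $j\le i-2h$. Take the pair $(r_{i+h},p_{i+h})$ in the first case and $(r_{i+1-h},p_{i+1-h})$ in the second. This pair is inverted relative to $(r,p)$, with both the reviewers and the papers at least $h$ positions apart. Exchanging the two reviewers gains at least
$$\Big(\frac\rho{10}\Big)^2\frac{h^2}{m_gn_g}\ge\frac{\rho^2}{(50K)^2}.$$
The oracle can make one such exchange in every group with $Z_g>0$.

Since $Z_g\le H_g$ and $\mathbb EH_g^2\le30K^2$, Cauchy–Schwarz gives
$$\Big(\sum_g\mathbb EZ_g\Big)^2\le30K^2N\sum_g\mathbb P(Z_g>0).$$
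If $\mathbb EM\le\alpha s/2$, then (11) and $s\ge KN$ imply $\sum_g\mathbb P(Z_g>0)\ge\alpha^2N/120$. Hence $\mathbb E[T\Delta]\ge cN\rho^2$.

If instead $\mathbb EM>\alpha s/2$, then (10) gives $\mathbb E[T\Delta]\ge(0.2\,\alpha K-C\sqrt K)N\rho^2$. Choose $K$ so that the bracket is at least $1$.

In both cases the claim follows from $N\rho^2=N^{1-2/k}/64\ge s^{1-2/k}/(128K)$. ∎

### B.3 Proof of Theorem 3

Let $K\ge20$ be a large universal constant, and assume $s/L\ge2K$. For $k\ge5$, use Appendix A.3 with $N=\lfloor s/(KL)\rfloor$. For $k\le4$, use it in dimension one with $N=2$. Give every reviewer and paper of group $g$ the vector $w_g$, and set $S_{rp}=\langle u_r,v_p\rangle$.

Here $q\le1/2$ and $qm=\ell s/L\ge K\ell N$, so $m_g\ge\ell$. Define
$$\Lambda=\frac{(1-q)L}2\sum_r|u_r|^2+\frac\ell2\sum_p|v_p|^2.$$

**Random split.** Let $H_g$ now count the second-stage reviewers of group $g$. Since $q\le1/2$ and $m_g/m\le5/8$, its variance is at least $c\,qm/N$.

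Every reviewer is fully loaded, so stage one has at least $\frac12\sum_g|L(m_g-H_g)-\ell n_g|$ crossing pairs. Use (4) and the identity $2\langle u,v\rangle=|u|^2+|v|^2-|u-v|^2$. They show that the expected first-stage similarity is at most
$$\Lambda-cLN\rho^2\sqrt{qm/N},$$
with $c$ independent of $K$.

**The oracle.** Put $x_g=(1-q)Lm_g$ and $y_g=\ell n_g$. Since $(1-q)L=\ell n/m$, inequality (5) gives $|x(I)-y(I)|\le L$ for every interval. By Lemma 6, some transport plan $G$ from $x$ to $y$ costs at most $CLN\rho^2$.

For $r$ in group $g$ and $p$ in group $g'$, set $A_{rp}=G_{gg'}/(m_gn_{g'})\le\ell/m_g\le1$. The plan $A$ has row sums $(1-q)L$, column sums $\ell$, and value at least $\Lambda-CLN\rho^2$.

For fixed $\mathcal P_2$, let $B$ be the average over $\mathcal R_2$ of random split's second-stage assignment. Its entries are at most $1$ and its row sums are at most $qL$. Thus $(A,B)$ is a fractional solution of the oracle's problem. That problem is a bipartite flow problem between reviewers and paper-stage pairs, so $TQ^*\ge\operatorname{val}(A)+\operatorname{val}(B)$.

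**Total.** The second-stage values cancel in expectation. Since $qm/N\ge K$, for large enough $K$ we obtain
$$\mathbb E[T\Delta]\ge LN\rho^2\big(c\sqrt{qm/N}-C\big)\ge cL\rho^2\sqrt{Nqm}\ge c\sqrt\ell\,s\,(L/s)^\gamma.$$
Dividing by $T\le2\ell n$ completes the proof. ∎

### B.4 Proof of Theorem 4

Let $X$ and $q_r$ be as in Section 6, and let $\xi_r,\chi_p$ be the membership indicators. Averaging the oracle's assignments gives $T\,\mathbb E[Q^*]\le\operatorname{val}(X)$.

Every plan $\bar Y\le X$ satisfies $U(a(\bar Y),b(\bar Y))=\operatorname{val}(\bar Y)$, since otherwise replacing $\bar Y$ would improve $X$. For random plans with such a mean and with dispersion at most $1$, Lemma 4 reads
$$\mathbb E\,U(a(Y),b(Y'))\ge\operatorname{val}(\bar Y)-C|\bar Y|^{1-\gamma}.\tag{12}$$
Put $B_{rp}=\beta_pX_{rp}/(1+\beta_p)$ and $A=X-B$. We read $0/0$ as $0$.

**Stage two.** The plans $Y_{rp}=\xi_rB_{rp}/q_r$ and $Y'_{rp}=\chi_pB_{rp}/\beta_p$ have mean $B$. They have dispersion at most $1$, by non-positive correlation and because $B$ has row sums $q_r$ and column sums $\beta_p$. Also $a(Y)=\mathbf1_{\mathcal R_2}$ and $b(Y')=\mathbf1_{\mathcal P_2}$. By (12) and integrality, stage two has expected value at least $\operatorname{val}(B)-Cs^{1-\gamma}$.

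**Stage one.** Retain $Y^0_{rp}=(1-\xi_r)A_{rp}$, and put
$$Y_{rp}=\frac{q_r}{1-q_r}Y^0_{rp},\qquad Y'_{rp}=\xi_rA_{rp}.$$
These have the common mean $\bar Y_{rp}=q_rA_{rp}$, of mass at most $s$. They have dispersion at most $1$, because $q_r\le1/2$ and the rows of $A$ sum to at most $1$.

Moreover, $a(Y^0+Y)=\mathbf1_{\mathcal R_1}$ and $b(Y^0+Y')=\mathbf1$. By (12) and integrality, stage one has expected value at least
$$\mathbb E\operatorname{val}(Y^0)+\operatorname{val}(\bar Y)-Cs^{1-\gamma}=\operatorname{val}(A)-Cs^{1-\gamma}.$$
Adding the two stages and dividing by $T\ge n$ proves the theorem. ∎

### B.5 Proof of Lemma 3 for $k\le4$

Embed the set in $\mathbb R^4$, where it meets a bounded number of unit lattice cubes. Restricting to a cube preserves the dispersion bound. By subadditivity of $W$, we may therefore assume that the measures live on $D_0=[0,1)^4$.

Put $\eta=\hat\zeta-\zeta$ and $\omega=\sqrt{\delta|\zeta|}$. We must show that $\mathbb E\,W(\hat\zeta,\zeta)\le C\omega$. If $|\zeta|<\delta$, the trivial bound $2|\zeta|$ suffices, so assume $|\zeta|\ge\delta$.

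For a dyadic cube $D\subseteq D_0$, let $t_D$ be its side length and $\lambda_D$ the uniform probability measure on it. Define
$$\phi(D)=\sum_{D\subseteq D'\subseteq D_0}\sqrt{\delta/\zeta(D')}\in(0,\infty],$$
where the sum is over dyadic cubes. Call $D$ *active* if $\phi(D)\le1$. Every term is at least $\sqrt{\delta/|\zeta|}$, so the active cubes form a finite tree rooted at $D_0$. The inactive children of active cubes, called *leaves*, partition $D_0$.

**Step 1: Smoothing within leaves.** Let $h(D)=t_D^2\sqrt{\zeta(D)}$. By Cauchy–Schwarz, the values of $h$ on disjoint subcubes of $D$ sum to at most $h(D)$.

Call $D$ *lopsided* if one of its children has more than half of its $\zeta$-mass. In that case the values of $h$ on its sixteen children sum to at most
$$\tfrac14\big(\sqrt{1/2}+\sqrt{15/2}\big)h(D)\le\tfrac78h(D).$$
Telescoping over the tree shows that the values of $h$ on active lopsided cubes sum to at most $8\sqrt{|\zeta|}$.

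Let $D$ be a leaf of positive mass. Going up from $D$, the mass at least doubles at each ancestor that is not lopsided. Hence
$$1<\phi(D)\le4\sqrt{\delta/\zeta(D)}+\sum_{D'\supsetneq D\text{ lopsided}}\sqrt{\delta/\zeta(D')}.$$
Multiplying by $\zeta(D)t_D^2$ and summing over these leaves gives
$$\sum_{\text{leaves}}\zeta(D)t_D^2\le4\sqrt\delta\sum_{\text{leaves}}h(D)+\sqrt\delta\sum_{\text{active lopsided}}h(D')\le12\omega.$$
Let $\zeta^\flat=\sum_{\text{leaves}}\zeta(D)\lambda_D$, and define $\hat\zeta^\flat$ likewise. A cube has squared diameter $4t_D^2$, so
$$W(\zeta,\zeta^\flat)\le48\omega,\qquad\mathbb E\,W(\hat\zeta,\hat\zeta^\flat)\le48\omega.\tag{13}$$

**Step 2: A background measure.** For $x\in D_0$, take the following maxima over the active cubes containing $x$:
$$M(x)=\max_D\frac{\zeta(D)}{t_D^4},\qquad g(x)=\max_D\frac{\sqrt{\delta\zeta(D)}}{t_D^4}>0.$$
The maximal cubes on which $\zeta(D)/t_D^4>y$ are disjoint. Thus $\{M>y\}$ has volume at most $\min\{1,|\zeta|/y\}$, and consequently
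$$\int_{D_0}\sqrt{\delta M}\le2\omega.\tag{14}$$

Let $\psi$ be the measure with density $g$. Partition $D_0$ into sets $E_D\subseteq D$ according to the active cube attaining $g(x)$, choosing the largest in a tie. Then $\psi(E_D)\le\sqrt{\delta\zeta(D)}$. Put
$$\tau=\sum_{D\text{ active}}\frac{\psi(E_D)}{\zeta(D)}\,\zeta|_D.$$
Since $\phi\le1$ on active cubes, $\tau\le\zeta$.

On $E_D$ we have $t_D^2g\le\sqrt{\delta M}$. Transporting the $D$th term of $\tau$ to $\psi|_{E_D}$ and using (14) gives
$$W(\tau,\psi)\le4\sum_Dt_D^2\,\psi(E_D)\le8\omega.\tag{15}$$

**Step 3: A flow through the background.** For each child $D'$ of a cube $D$, there is a vector field $F_{D'}$, vanishing outside $D$, such that
$$\operatorname{div}F_{D'}=\lambda_{D'}-\lambda_D,\qquad|F_{D'}|\le Ct_D^{-3}.$$
The divergence is taken in the sense of distributions on $\mathbb R^4$. To construct the field, pass from the product density of $\lambda_D$ to that of $\lambda_{D'}$ one coordinate at a time, and integrate each difference along the coordinate that changed.

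Set $F=\sum_{D\text{ active}}\sum_{D'\text{ child of }D}\eta(D')F_{D'}$. Telescoping gives $\operatorname{div}F=\mu-\nu$, where
$$\mu=\hat\zeta^\flat+\eta(D_0)_-\lambda_{D_0},\qquad\nu=\zeta^\flat+\eta(D_0)_+\lambda_{D_0}$$
have equal mass. By Minkowski's inequality and the dispersion bound,
$$\begin{aligned}\big(\mathbb E|F(x)|^2\big)^{1/2}&\le C\sum_{\text{active }D\ni x}\frac{\sqrt{\delta\zeta(D)}}{t_D^3}\\&\le C\sum_{j\ge0}\min\big\{2^{-j}g(x),\,2^j\sqrt{\delta M(x)}\big\}\le C\Big(g(x)\sqrt{\delta M(x)}\Big)^{1/2}.\end{aligned}$$

The Benamou–Brenier inequality [15] states the following. If a weakly continuous curve of densities $f_t$ solves $\partial_tf_t+\operatorname{div}F=0$, then the quadratic transport cost between $f_0$ and $f_1$ is at most $\int_0^1\!\int|F|^2/f_t\,dx\,dt$.

Apply this to $(1-t)\mu+t\nu+\psi$, whose density is at least $g$. By (14),
$$\mathbb E\,W(\mu+\psi,\nu+\psi)\le\int_{D_0}\frac{\mathbb E|F|^2}g\le C\omega.$$
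Combine this with (13), (15) and $\mathbb E|\eta(D_0)|\le\omega$. Subadditivity of $W$ and the triangle inequality for $\sqrt W$ give
$$\mathbb E\,W(\hat\zeta+\tau,\zeta+\tau)\le C\omega.\tag{16}$$

**Step 4: Removing the background.** Let $\zeta'=(\hat\zeta+\zeta)/2$. Adding $\zeta-\tau\ge0$ to both arguments in (16) and halving shows that $\mathbb E\,W(\zeta',\zeta)\le C\omega$.

Subadditivity also gives $W(\hat\zeta,\zeta')\le\frac12W(\hat\zeta,\zeta)$. Therefore
$$\sqrt{W(\hat\zeta,\zeta)}\le\sqrt{\tfrac12W(\hat\zeta,\zeta)}+\sqrt{W(\zeta',\zeta)}.$$
It follows that $W(\hat\zeta,\zeta)\le12\,W(\zeta',\zeta)$, and taking expectations completes the proof. ∎
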